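# Asymptotically Instance-Optimal Private Learning of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a given distribution $p$ over $[N]$ can be estimated under differential privacy, down to the leading constant. Our benchmark is the best $(\epsilon,\delta)$-private algorithm that is told the multiset of probabilities of $p$ and receives $n$ samples. For every $\eta>0$ we give a nearly linear-time algorithm that is told nothing, has the same privacy parameters, uses $(1+\eta)n$ samples, and comes within $\eta$ of the benchmark in expected $\ell_1$ error. This holds for fixed $\epsilon$, small $\delta$ and large $n$, provided that $p$ leaves half of the domain unused or that $N=O(\epsilon n)$. Some such proviso is needed even without privacy. If the benchmark knows the multiset only up to $\ell_1$ distance $\eta$, then no extra samples are needed, and $\epsilon$ may vanish as long as $\epsilon n$ and $\epsilon/\delta$ are large.

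We work with databases that are neighbors when one record is replaced. In this model the optimal noise is geometric with *unequal* tails, and its skew must depend on the instance. On some distributions our error is close to $0$, while every post-processing of the Laplace histogram has error close to $1$.

## 1 Introduction

Words, diagnoses and search queries are naturally viewed as samples from a distribution over a large discrete domain. The standard private estimate of such a distribution adds Laplace noise to each count [1]. Diakonikolas, Hardt and Schmidt [2] showed that this learns any distribution over $[N]$ to error $\alpha$ from $O(N/\alpha^2+N/(\epsilon\alpha))$ samples. They also showed that far fewer samples suffice when the distribution has a structure that is known in advance. Their first bound is tight in the worst case [3], and every learnable class is now known to be privately learnable [4].

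These results describe the hardest member of a family. They also leave constant factors open, although a factor of two in $\epsilon$ or $n$ matters a great deal to a data curator. *For the distribution at hand, what is the least error that privacy allows, and can one algorithm attain it without being told the structure?* Without privacy, Valiant and Valiant [5] gave an algorithm that matches, up to an additive $o(1)$, the best estimator that knows the distribution up to a relabeling of the domain. We prove a private counterpart. Here the competitor may use its knowledge to design the entire privacy mechanism.

**Our contributions.** The following results concern expected $\ell_1$ error and hold up to an arbitrarily small additive constant. They assume that $\epsilon$ is bounded and that $\epsilon n$ and $\epsilon/\delta$ are large.

- *An instance-optimal learner* (Theorem 1). Suppose that $p$ uses at most half of the domain, or that $N=O(\epsilon n)$. For fixed $\epsilon$, our algorithm matches the best private algorithm tailored to the multiset of probabilities, with $1+o(1)$ times as many samples. For all $\epsilon$, and with no extra samples, it matches the best private algorithm tailored to a small neighborhood of that multiset.
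- *A formula for the optimal error* (Theorems 2 and 3). For fixed $\epsilon$ and $N=O(n)$, it is a one-dimensional Bayes risk under skewed geometric noise, minimized over the skew. In particular, neither correlated noise nor a small $\delta>0$ helps. On much larger domains that are at least half empty, it is the mass of the symbols below a sharp threshold.
- *Limits of fixed noise* (Proposition 1). Under pure privacy on large domains, the Laplace histogram misses this threshold by a factor of two. No skew chosen without looking at the data is instance-optimal.

**Technical overview.** Replacing a record raises one count and lowers another. The budget can therefore be split as $\epsilon=a+b$, where $a$ and $b$ are the decay rates of the two tails of the noise. The Laplace mechanism takes $a=b$. Our algorithm spends a sliver of the budget on choosing the split and a denoising rule.

The main difficulty is the lower bound. The usual argument fixes all counts but one. That fails here, because the sample size then determines the remaining count. Instead we study the table that records how many symbols with count $c$ receive output $h$. We show that if this table does not look like the result of a single split $a+b$, then repeatedly moving one record makes such tables geometrically more likely. Probabilities cannot exceed one, so such tables are rare (Lemma 4). A Neyman–Pearson argument then shows that skewed geometric noise is optimal for each split.

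**Related Work.** Competing with an estimator that knows the multiset of parameters goes back to Robbins [6]. For distribution learning it was developed in [5, 7]. The closest private result is that of Feldman, McMillan, Sivakumar and Talwar [8]. They compete, up to polylogarithmic factors, with algorithms that know each probability up to a constant factor. Their guarantee is multiplicative, so it remains informative for vanishing error, but it does not determine the error when that is a constant. Ours does. Private instance optimality for parameter estimation is studied in [9].

For a *single* count, geometric noise is universally optimal [10] and yields the most powerful private tests [11]. Our Lemma 5 adapts that reasoning to unequal tails. Exact universal optimality fails for histograms [12]. Letting privacy losses lie in a window that is not centered at zero is the idea behind bounded-range mechanisms [13]. For large domains we use the familiar method of thresholding noisy counts [14, 15, 16] and a packing argument as in [17], and add the skew that makes the two meet. Private release of counts of counts is studied in [18].

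## 2 Preliminaries

**Notation and basic definitions.** Given $n$ samples from $p$, let $X_i$ be the count of symbol $i$ and let $\lambda_i=np_i$. For a count vector $x$, let $\varphi_c=|\{i:x_i=c\}|$. As in [5], a hypothesis is a vector $h\in\mathbb R^N$ that need not sum to one. We often scale it to $y=nh$. The error of an algorithm $M$ is $\mathrm{err}(M,p)=\mathbb E\|h-p\|_1$. We write $u\wedge v=\min(u,v)$. Running times count arithmetic operations and draws of standard random variables at unit cost.

**Differential Privacy.** Two databases in $[N]^n$ are neighbors if they differ in one record. An algorithm $M$ is $(\epsilon,\delta)$-private if $\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. The same inequality then holds for expectations of $[0,1]$-valued functions of the output.

**Definition 1** (Benchmark). *For $\rho\ge0$, let*
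$$\mathrm{opt}_\rho(p;n,\epsilon,\delta)=\inf_M\ \sup_q\ \mathrm{err}(M,q).$$
*Here $M$ ranges over all $(\epsilon,\delta)$-private algorithms on $n$ records, and $q$ ranges over all distributions within $\ell_1$ distance $\rho$ of a relabeling of $p$.*

Thus $M$ may depend on $p$ and may take any amount of time. Call $M$ *symmetric* if it depends only on the count vector, and permuting the counts permutes the law of the output in the same way.

**Lemma 1.** *In Definition 1 we may assume that $M$ is symmetric, that $h\ge0$, and that $\|h\|_1\le2$.*

*Proof.* Shuffle the records, apply a uniformly random relabeling, run $M$, and undo the relabeling. This preserves privacy and averages the error over relabelings. Then replace $h$ by its positive part, and by $0$ if its norm exceeds $2$. Neither step increases the distance to any distribution. ∎

**Basic tools from probability.** We use four standard facts.

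- (F1) *Group privacy.* Let $D,D'$ differ in $c$ records and let $f$ take values in $[0,1]$. Then $\mathbb Ef(M(D))$ is at most $e^{\epsilon c}(\mathbb Ef(M(D'))+\delta/\epsilon)$. It is also at most $\mathbb Ef(M(D'))+c(\epsilon+\delta)$.
- (F2) *Subsampling* [19]. Running an $(\epsilon_0,0)$-private algorithm on a uniformly random $m$-subset of $n$ records is $(\frac mn(e^{\epsilon_0}-1),0)$-private.
- (F3) *Efron–Stein.* If changing one of $n$ independent records changes a function by at most $d$, then its standard deviation is at most $d\sqrt n$.
- (F4) *Poisson approximation* [20]. We have $d_{\mathrm{TV}}(\mathrm{Bin}(n,q),\mathrm{Poi}(nq))\le q$.

**Skewed geometric noise.** For $a,b>0$, let $Z\sim G_{a,b}$ be integer valued, with $\Pr[Z=z]$ proportional to $e^{-az}$ for $z\ge0$ and to $e^{bz}$ for $z\le0$. For $z\ge 0$ we have $\Pr[Z>z]\le e^{-az}$ and $\Pr[Z<-z]\le e^{-bz}$. Hence $\mathbb E|Z|\le 1/a+1/b$ and $\mathbb EZ^2\le2/a^2+2/b^2$. Moreover,
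$$\frac{\Pr[c+1+Z=v]}{\Pr[c+Z=v]}=\begin{cases}e^{a}&v\ge c+1,\\ e^{-b}&v\le c.\end{cases}\tag{1}$$

**Lemma 2.** *Adding independent $G_{a,b}$ noise to all counts is $(a+b,0)$-private.*

*Proof.* One count rises and one falls, so the likelihood ratio is a quotient of two ratios of the form (1). ∎

## 3 An Instance-Optimal Private Learning Framework

We state the main theorem first. We then state its two ingredients, one for dense domains and one for sparse domains, and combine them.

**Theorem 1.** *For every $\eta\in(0,1)$ there is a $C$ such that the following holds whenever $0<\epsilon\le1/\eta$, $\epsilon n\ge C$, $0\le\delta\le\epsilon/C$ and $N\ge2$. There are $(\epsilon,\delta)$-private algorithms $A$ and $A'$, with expected running time $O_\eta(n\log N)$, such that for every distribution $p$ over $[N]$ with*
$$|\mathrm{supp}(p)|\le N/2\qquad\text{or}\qquad N\le\epsilon n/\eta,\tag{2}$$

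1. *if $\epsilon\ge\eta$, then $A$ uses $\lceil(1+\eta)n\rceil$ samples and $\mathrm{err}(A,p)\le\mathrm{opt}_0(p;n,\epsilon,\delta)+\eta$;*
2. *in all cases, $A'$ uses $n$ samples and $\mathrm{err}(A',p)\le\mathrm{opt}_\eta(p;n,\epsilon,\delta)+\eta$.*

If a family is closed under relabeling, its private minimax error is at least $\mathrm{opt}_0(p)$ for each of its members $p$. So for fixed $\epsilon$, the algorithm $A$ is asymptotically minimax over all such families that satisfy (2), simultaneously.

Condition (2) cannot simply be dropped. Let $N\gg n^2$, let $u$ be uniform on $[N]$, and let $q$ be uniform on a random tenth of $[N]$. The two samples are $o(1)$-close in total variation. However, $\mathrm{opt}_\eta(u)\le\eta$, $\mathrm{opt}_\eta(q)\le1$ and $\|u-q\|_1=1.8$. Every algorithm, private or not, therefore exceeds the benchmark by $0.4-\eta/2-o(1)$ on one of these distributions.

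For dense domains, let $Z\sim G_{a,b}$ be independent of the sample and define
$$R(p;a,b)=\frac1n\min_{g:\mathbb Z\to\mathbb R}\sum_{i=1}^N\mathbb E\,|g(X_i+Z)-\lambda_i|,\qquad R^*(p)=\inf_{a+b\le\epsilon}R(p;a,b).$$
The best $g(v)$ is a median of the $\lambda_i$ with weights $\Pr[X_i+Z=v]$.

**Theorem 2.** *For every $B\ge1$ and $\eta>0$ there are $n_0$ and $\delta_0>0$ with the following property. Let $n\ge n_0$, $N\le Bn$, $\epsilon\in[1/B,B]$ and $\delta\le\delta_0$. Then for every $p$,*
$$R^*(p)-\eta\le\mathrm{opt}_0(p;n,\epsilon,\delta)\le R^*(p).$$
*Moreover, a single $(\epsilon,0)$-private algorithm, using $n$ samples and time $O_{B,\eta}(n)$, has error at most $\mathrm{opt}_0(p;n,\epsilon,\delta)+\eta$ for every $p$.*

For sparse domains, define
$$\kappa=\min\Big\{\frac N{\epsilon n},\frac\epsilon\delta\Big\},\qquad T=\frac{\ln\kappa}\epsilon,\qquad \mu(t)=\sum_{i:\lambda_i\le t}p_i .$$

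**Theorem 3.** *For every $B\ge1$ and $\gamma\in(0,1/5]$ there is a $\kappa_0$ such that the following holds when $\epsilon\le B$ and $\kappa\ge\kappa_0$.*

*(a) If $|\mathrm{supp}(p)|\le N/2$, then $\mathrm{opt}_0(p;n,\epsilon,\delta)\ge\mu((1-\gamma)T)-2\gamma$.*

*(b) A single $(\epsilon,\delta)$-private algorithm, using $n$ samples and expected time $O_B(n\log N)$, has error at most $\mu((1+5\gamma)T)+\gamma$ for every $p$.*

Theorem 2 is proved in Section 4 and Theorem 3 in Appendix A.

*Proof of Theorem 1.* Put $\nu=\eta/12$ and $\gamma=\nu/8$. Take $\kappa_0$ from Theorem 3 with $B=1/\eta$, and set
$$\kappa_1=\max\{2\kappa_0,3/\eta\},\qquad \epsilon_0=\nu^4/\kappa_1.$$
We apply Theorem 2 with accuracy $\nu$ and $B=\max\{1/\epsilon_0,\kappa_1/\eta\}$. Let $C$ be large in terms of these constants. We first show that $n'=\lceil(1+\nu)n\rceil$ samples suffice for error $\mathrm{opt}_\rho(p;n,\epsilon,\delta)+5\nu$, where $\rho=0$ if $\epsilon>\epsilon_0$ and $\rho=\nu$ otherwise.

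*Case 1: $N\ge\kappa_1\epsilon n$.* By (2), the support has size at most $N/2$. Run the algorithm of Theorem 3(b) on $n'$ samples. Its value of $\kappa$ lies in $[\kappa/2,\kappa]$, so its value of $T$ is no larger than the benchmark's. Since $(1+5\gamma)/(1+\nu)\le1-\gamma$, its error is at most $\mu((1-\gamma)T)+\gamma\le\mathrm{opt}_0+3\gamma$.

*Case 2: $N<\kappa_1\epsilon n$ and $\epsilon>\epsilon_0$.* Theorem 2 applies directly.

*Case 3: $N<\kappa_1\epsilon n$ and $\epsilon\le\epsilon_0$.* Let $m=\lceil n(e^\epsilon-1)/\epsilon_0\rceil$, so that $N\le\nu^4m$. Run the algorithm of Theorem 2, with parameter $\epsilon_0$, on a random $m$-subset of the sample. We have
$$m\le m(e^{\epsilon_0}-1)/\epsilon\le(1+\epsilon_0)^2n+2\epsilon_0/\epsilon\le n',$$
so this is $(\epsilon,0)$-private by (F2). It remains to prove
$$\mathrm{opt}_0(p;m,\epsilon_0,3\delta/\epsilon)\le\mathrm{opt}_\nu(p;n,\epsilon,\delta)+4\nu.\tag{3}$$

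Let $M$ be a competitor for the right side. Given $m$ records, draw $n$ independent samples from their empirical distribution $\hat q$ and run $M$. Since $\mathbb E\|\hat q-p\|_1\le\sqrt{N/m}\le\nu^2$, we have $\|\hat q-p\|_1\le\nu$ except with probability $\nu$. The error of $M$ never exceeds $3$. This gives the accuracy claimed in (3), for every relabeling of $p$.

For privacy, switch the $n$ draws one at a time from $\hat q$ to a neighboring empirical distribution. In one step, the probability of an output event changes from $P=(1-\frac1m)P_0+\frac1mP_1$ to $P'=(1-\frac1m)P_0+\frac1mP_2$. Here $P_0,P_1,P_2$ condition on the draw being a shared record, the old record, or the new record. Privacy of $M$ gives $P_1\le e^\epsilon\min(P_0,P_2)+\delta$. Hence
$$P\le\Big(1+\frac{e^\epsilon-1}m\Big)P'+\frac\delta m.$$
After $n$ steps the factor is at most $e^{\epsilon_0}$, and the additive term is at most $e^{\epsilon_0}n\delta/m\le3\delta/\epsilon$. This proves (3). Part 1 follows because $\epsilon_0<\eta$.

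For part 2, apply the above with $n_1=\lfloor n/(1+\nu)\rfloor$ in place of $n$. The choice $\kappa_1\ge3/\eta$ ensures that Case 1 still forces a small support. We get error $\mathrm{opt}_\nu(p;n_1,\epsilon,\delta)+5\nu$ from $n$ samples.

Now take a competitor that uses $n$ records, and feed it from $n_1$ records as follows. Fill each position with symbol $1$ with probability $3\nu$, and otherwise with the next unused record (or symbol $1$ if none is left). This preserves privacy. It moves the sampled distribution by at most $6\nu$, and the records run out with probability at most $\nu/3$. Thus
$$\mathrm{opt}_\nu(p;n_1,\epsilon,\delta)\le\mathrm{opt}_{7\nu}(p;n,\epsilon,\delta)+7\nu,$$
and the total excess error is $12\nu=\eta$. ∎

## 4 Skewed Noise Rule for Dense Domains

In this section we prove Theorem 2. Let $1/\gamma$ be a large integer, and put
$$L=\gamma^{-4},\qquad J=\gamma^{-5},\qquad H=\{0,\gamma,2\gamma,\dots,L\}.$$
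Constants in $O(\cdot)$ depend only on $B$. A term $o(1)$ vanishes as $n\to\infty$ and $\delta\to0$ with $B$ and $\gamma$ fixed, uniformly in $p$, $N$ and $\epsilon$.

Write $V_i=X_i+Z_i$ with independent $Z_i\sim G_{a,b}$. If $a,b\ge\gamma$, then $\mathbb E(V_i-\lambda_i)^2\le\lambda_i+4\gamma^{-2}$. So for $\lambda_i\le L$, Chebyshev's inequality gives
$$\Pr[X_i>J]+\Pr[V_i>J/2]+\Pr[Z_i<-J/2]=O(\gamma^6).\tag{4}$$
Call $(a,b)$ *admissible* if $a$ and $b$ are positive multiples of $\gamma$ with $a+b\le\epsilon-\gamma$. We compare both our algorithm and the benchmark with the truncated risk
$$Q(a,b)=\frac1n\min_{g:\mathbb Z\to[0,L]}\sum_i\mathbb E\,|g(V_i)-\lambda_i\wedge L|,\qquad Q=\min_{(a,b)\text{ admissible}}Q(a,b).$$
Taking $g=0$ shows that $Q(a,b)\le1$.

**The algorithm.** A *rule* is a triple $(a,b,g)$ in which $(a,b)$ is admissible and $g:\mathbb Z\to H$ equals $0$ below $-J$ and $L$ above $J$. All rules belong to a finite set that depends only on $B$ and $\gamma$. For each rule, the function
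$$r(\lambda)=\mathbb E\,|g(\mathrm{Poi}(\lambda)+Z)-\lambda\wedge L|$$
is continuous and vanishes at infinity.

The functions $e^{-\lambda}\lambda^c$, for $c=0,1,\dots$, span a dense subspace of $C_0[0,\infty)$. Indeed, if a finite signed measure annihilates them, then its Laplace transform vanishes to all orders at $1$, so the measure is zero. We may therefore fix an integer $J'$ and coefficients $\omega_c$ for each rule, depending only on $B$ and $\gamma$, such that
$$\Big|r(\lambda)-\sum_{c\le J'}\omega_c\Pr[\mathrm{Poi}(\lambda)=c]\Big|\le\gamma\quad\text{for all }\lambda\ge0.\tag{5}$$

> SKEWEDNOISERULE($x$)
> 1. Compute $\tilde\varphi_c=\varphi_c+\mathrm{Laplace}(4/\gamma)$ for $c=0,\dots,J'$.
> 2. Choose the rule $(a,b,g)$ that minimizes $\hat S=\sum_c\omega_c\tilde\varphi_c$.
> 3. Compute $V_i=x_i+Z_i$ with independent $Z_i\sim G_{a,b}$.
> 4. Output $h=y/n$, where $y_i=g(V_i)+(V_i-L)_+$.

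**Lemma 3.** *The algorithm is $(\epsilon,0)$-private, runs in time $O_{B,\gamma}(n)$, and has error at most $Q+O(\gamma)+o(1)$. Also, $R^*(p)\le Q+O(\gamma)$.*

*Proof.* The vector $\varphi$ has $\ell_1$ sensitivity at most $4$, so Step 1 is $(\gamma,0)$-private. Step 3 is $(\epsilon-\gamma,0)$-private for every rule, by Lemma 2. Composition gives privacy. The running time is linear because $N\le Bn$.

For accuracy, note that
$$|y_i-\lambda_i|\le|g(V_i)-\lambda_i\wedge L|+|(V_i-L)_+-(\lambda_i-L)_+|.$$
If $\lambda_i\ge L/2$, the second term has expectation at most $\sqrt{\lambda_i}+2/\gamma=O(\gamma^2\lambda_i)$. Otherwise it is at most $(V_i-\lambda_i)^2/(2L)\le((X_i-\lambda_i)^2+Z_i^2)/L$, whose expectation is at most $(\lambda_i+4\gamma^{-2})/L$. These bounds hold however the rule is chosen, and they sum to $O(\gamma n)$. Applying them to the minimizer in $Q$ proves the bound on $R^*$.

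Next, take the minimizer in $Q$, round its values down to $H$, and redefine it outside $[-J,J]$ to make it a rule. The value $L$ is exact for symbols with $\lambda_i\ge L$. So by (4), these changes cost $\gamma N+O(NL\gamma^6)=O(\gamma n)$.

Finally, for each rule let $S=\sum_i\mathbb E_Z|g(X_i+Z)-\lambda_i\wedge L|$, which is a function of the sample. By (5) and (F4), $|\mathbb E\hat S-\mathbb ES|\le\gamma N+o(n)$. By (F3), both $S$ and $\hat S$ have standard deviation $o(n)$. The number of rules is bounded, so the expected maximum of $|\hat S-S|$ over all rules is at most $\gamma N+o(n)$. The selected rule therefore has $\mathbb ES\le nQ+O(\gamma n)+o(n)$. ∎

**The structure of private algorithms.** For a count vector $x$ and an output $y\in H^N$, define a table and its empirical channel by
$$\tau(c,h)=|\{i:x_i=c,\ y_i=h\}|,\qquad K(h|c)=\frac{\tau(c,h)}{\sum_{h'}\tau(c,h')}\qquad(0\le c\le J,\ h\in H).$$
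The next lemma shows that $K$ approximately obeys the constraint that independent private noise would obey. It assumes no independence, and it holds for any $J$ and any finite set $H$.

**Lemma 4.** *Let $M$ be symmetric and $(\epsilon,\delta)$-private, with outputs in $H^N$. Let $x$ satisfy $\varphi_c\ge m\ge16$ for all $c\le J$. Fix $c,c'<J$, outputs $h,h'\in H$, and $\sigma\in(0,1)$. Then*
$$K(h|c+1)\,K(h'|c')\le e^\epsilon K(h|c)\,K(h'|c'+1)+\sigma\tag{6}$$
*except with probability $e^{-\sigma\lfloor\sqrt m\rfloor}+\sigma^{-2}\big(\delta+O(e^\epsilon/\sqrt m)\big)$ over $y\sim M(x)$.*

*Proof.* Write $U(\tau)=K(h|c+1)K(h'|c')$ and $W(\tau)=K(h|c)K(h'|c'+1)$. Let $\mathcal A$ be the set of tables with row sums $\varphi_0,\dots,\varphi_J$ that violate (6). On $\mathcal A$ we have $U>\sigma$ and $e^\epsilon W/U\le1-\sigma$.

Let $k=\lfloor\sqrt m\rfloor$ and $x^0=x$. For $r<k$, choose distinct symbols $i,j$ with $x^r_i=c+1$ and $x^r_j=c'$. Move one record from $i$ to $j$ to obtain $x^{r+1}$. Each step changes each row sum by at most $2$, so all row sums stay at least $m/2$. Let $\tau_r(y)$ be the table of $(x^r,y)$. If $y_i=h$ and $y_j=h'$, then
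$$\tau_{r+1}(y)=\tau_r(y)+\Delta,\qquad\Delta=\mathbf e_{c,h}-\mathbf e_{c+1,h}+\mathbf e_{c'+1,h'}-\mathbf e_{c',h'}.$$

Define $F_r(\tau)=\sigma/U(\tau-r\Delta)$ if $\tau-r\Delta\in\mathcal A$, and $F_r(\tau)=0$ otherwise. Let $w_r$ be the probability that $\tau_r(y)-r\Delta\in\mathcal A$ when $y\sim M(x^r)$. Our goal is to bound $w_0$. The function
$$f(y)=\mathbf 1[y_i=h,y_j=h']\,F_r(\tau_r(y))=\mathbf 1[y_i=h,y_j=h']\,F_{r+1}(\tau_{r+1}(y))$$
takes values in $[0,1]$. Hence $\mathbb Ef(M(x^r))\le e^\epsilon\,\mathbb Ef(M(x^{r+1}))+\delta$.

Condition on the table being $\tau$. By symmetry, the outputs are then arranged uniformly among the symbols of each count, independently for different counts. So the event $\{y_i=h,y_j=h'\}$ has conditional probability $U(\tau)\pm O(1/m)$ under $x^r$, and $W(\tau)\pm O(1/m)$ under $x^{r+1}$. The error term arises only when $i$ and $j$ have the same count. Shifting a table by at most $k$ copies of $\Delta$ changes $U$ and $W$ by $O(k/m)$. Therefore
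$$\sigma w_r\le\sigma(1-\sigma)\,w_{r+1}+\delta+O(e^\epsilon/\sqrt m).$$
Iterating this inequality and using $w_k\le1$ gives the claim. ∎

**Reduction to tests.** For $0<\theta<L$, let $e_\theta(a,b)$ be the least value of
$$\sum_{\lambda_i\le\theta}\mathbb E\,\psi(V_i)+\sum_{\lambda_i>\theta}\mathbb E\,[1-\psi(V_i)]$$
over tests $\psi:\mathbb Z\to[0,1]$. For $u,v\in[0,L]$, the distance $|u-v|$ is the measure of the set of thresholds that separate $u$ and $v$. If $g$ is the weighted median, then $\mathbf 1[g>\theta]$ is an optimal test for every $\theta$. Hence
$$nQ(a,b)=\int_0^Le_\theta(a,b)\,d\theta.\tag{7}$$
Let $u^-_\theta(c)=\sum_{\lambda_i\le\theta}\Pr[X_i=c]$ and $u^+_\theta(c)=\sum_{\lambda_i>\theta}\Pr[X_i=c]$. For $k:\{0,\dots,J\}\to[0,1]$, put
$$\ell_\theta(k)=\sum_{c\le J}\big[u_\theta^-(c)\,k(c)+u_\theta^+(c)\,(1-k(c))\big].$$

**Lemma 5.** *Let $a,b\ge\gamma$ and $n>J$. Suppose that for all $c<J$,*
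$$k(c+1)\le e^ak(c)+\zeta\qquad\text{and}\qquad1-k(c)\le e^b(1-k(c+1))+\zeta.$$
*Then $e_\theta(a,b)\le\ell_\theta(k)+N\zeta Je^{(a+b)J}+O(N\gamma^6)$.*

*Proof.* Divide $w=u^+_\theta-u^-_\theta$ by the probability mass function of $\mathrm{Bin}(n,\theta/n)$. The result is nondecreasing in $c$, because binomial likelihood ratios are monotone. So there is a $c_0\le J$ such that $w(c)\le0$ for $c<c_0$ and $w(c)\ge0$ for $c_0<c\le J$.

Choose a randomized threshold test $\psi$, possibly constant, such that $\tilde k(c)=\mathbb E\psi(c+Z)$ satisfies $\tilde k(c_0)=k(c_0)$. Let
$$f(u)=\min\{e^au,\ 1-e^{-b}(1-u)\}.$$
By (1), $\tilde k(c+1)\le f(\tilde k(c))$. Equality holds, because either $\psi$ is supported on $\{v\ge c+1\}$ or $1-\psi$ is supported on $\{v\le c\}$.

The hypothesis gives $k(c+1)\le f(k(c))+\zeta$, and the slopes of $f$ lie in $[e^{-b},e^a]$. Put $\zeta'=\zeta Je^{(a+b)J}$. Induction outward from $c_0$ shows that $\tilde k\ge k-\zeta'$ above $c_0$ and $\tilde k\le k+\zeta'$ below $c_0$. Since $\ell_\theta(k)=\sum u_\theta^+-\sum wk$, we obtain $\ell_\theta(\tilde k)\le\ell_\theta(k)+N\zeta'$.

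It remains to handle counts above $J$. Use the test $\max\{\psi(v),\mathbf 1[v>J/2]\}$. Beyond its share of $\ell_\theta(\tilde k)$, a symbol with $\lambda_i\le\theta$ contributes at most $\Pr[X_i>J]+\Pr[V_i>J/2]$. Any other symbol contributes at most $\Pr[Z<-J/2]$ more. Now apply (4). ∎

**Lemma 6.** $\mathrm{opt}_0(p;n,\epsilon,\delta)\ge Q-O(\sqrt\gamma)-o(1)$.

*Proof.* Suppose first that fewer than $\gamma^5n$ symbols have $\lambda_i\in[\gamma,J]$. Take $g(v)=L\cdot\mathbf 1[v>J/2]$. Those symbols cost at most $\gamma n$ in total. Every other symbol costs $O(\gamma)$, by Chebyshev's inequality. So $Q=O(\gamma)$, and there is nothing to prove.

Otherwise, there is a $\beta=\beta(\gamma)>0$ such that $\mathbb E\varphi_c\ge2\beta n$ for all $c\le J$ once $n$ is large. By (F3), all of these $\varphi_c$ are at least $\beta n$ with probability $1-o(1)$.

Let $M$ be a symmetric competitor. Cap its scaled outputs at $L$ and round them down to $H$, obtaining $\bar y$. Then
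$$\|y-\lambda\|_1\ge\sum_i|\bar y_i-\lambda_i\wedge L|-\gamma N.$$
Fix $\xi>0$ with $|H|\xi Je^{(B+1)J}\le\gamma^5$, and apply Lemma 4 to $\bar y$ with $\sigma=\xi^3$. On an event $\mathcal E$ of probability $1-o(1)$, the channel $K$ is defined and (6) holds for all $c,c',h,h'$.

*Extracting the skew.* Work on $\mathcal E$. Define
$$e^{a_0}=\max_{K(h|c+1)\ge\xi}\frac{K(h|c+1)}{K(h|c)},\qquad e^{b_0}=\max_{K(h'|c')\ge\xi}\frac{K(h'|c')}{K(h'|c'+1)},$$
where $c,c'<J$. Both index sets are nonempty because $\xi\le1/|H|$. For such indices, the left side of (6) is at least $\xi^2=\sigma/\xi$. So the denominators are positive, and $e^{a_0+b_0}\le e^\epsilon/(1-\xi)\le e^{\epsilon+\gamma}$. For all $c<J$ and all $h$ we have
$$K(h|c+1)\le e^{a_0}K(h|c)+\xi,\qquad K(h|c)\le e^{b_0}K(h|c+1)+\xi.$$
Summing over $h$ shows that $a_0,b_0\ge-\gamma$. Round $a_0,b_0$ up to positive multiples $a,b$ of $\gamma$, so that $a+b\le\epsilon+5\gamma$.

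For every $\theta$, the function $k_\theta(c)=\sum_{h>\theta}K(h|c)$ satisfies the hypothesis of Lemma 5 with this same pair $(a,b)$ and with $\zeta=|H|\xi$. By (7),
$$\int_0^L\ell_\theta(k_\theta)\,d\theta\ge nQ(a,b)-O(\gamma n).\tag{8}$$

*Making the skew admissible.* Suppose that $(a,b)$ is not admissible. Reduce the larger parameter, say $a$, by $6\gamma$. The new pair is admissible, and $a-6\gamma\ge\epsilon/4$. The probability of each noise value $z\le\gamma^{-1/2}$ grows by a factor of at most $e^{6\sqrt\gamma}$. The larger values have total probability at most $e^{-\epsilon/(4\sqrt\gamma)}$. Keeping the same $g$, we get
$$Q\le e^{6\sqrt\gamma}Q(a,b)+BLe^{-\epsilon/(4\sqrt\gamma)}\le Q(a,b)+O(\sqrt\gamma).\tag{9}$$
If $(a,b)$ is admissible, then (9) holds trivially.

*The error of $M$.* Given the counts and the table, a symbol with count $c\le J$ receives an output with law $K(\cdot|c)$. So the conditional expectation of $\sum_i|\bar y_i-\lambda_i\wedge L|$ is at least the left side of (8), with each $u_\theta^\pm(c)$ replaced by the realized number of such symbols. By (F3), this replacement costs $O(LJ\sqrt n)$ in expectation. Combining (8) and (9) with $\Pr[\mathcal E]=1-o(1)$ and $Q\le1$ proves the lemma. ∎

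*Proof of Theorem 2.* A competitor may add $G_{a,b}$ noise and apply the optimal $g$, which depends only on the multiset of probabilities. Hence $\mathrm{opt}_0\le R^*$. By Lemmas 3 and 6, both $R^*$ and the error of SKEWEDNOISERULE are at most $\mathrm{opt}_0+O(\sqrt\gamma)+o(1)$. Choose $\gamma$ small, and then choose $n_0$ and $\delta_0$. ∎

## 5 Comparison with Fixed Noise

When records are replaced, the Laplace mechanism needs noise of scale $2/\epsilon$ on each count. We show that no post-processing makes it instance-optimal, and that Step 2 of our algorithm cannot be replaced by a fixed choice of skew.

**Proposition 1.** *Fix $\epsilon>0$ and $\gamma\in(0,1/30]$, and let $\delta=0$. The following holds when $\kappa=N/(\epsilon n)$ is sufficiently large.*

*(a) Let $p$ be uniform on its support, with expected count $\lambda$ satisfying $(1+5\gamma)T<\lambda\le(2-\gamma)T$. The algorithm of Theorem 3 has error at most $\gamma$. Every post-processing of the Laplace histogram has error at least $1-\gamma$ on some relabeling of $p$.*

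*(b) Let $N$ be even and $n\ge30T$. For every $a,b>0$ with $a+b\le\epsilon$, some $p$ with $|\mathrm{supp}(p)|\le N/2$ has $R(p;a,b)\ge R^*(p)+\Omega_\epsilon(1/\kappa)$.*

Here $\kappa$ may be a constant, so neither gap vanishes as $n\to\infty$.

*Proof.* (a) The first claim is Theorem 3(b). For the second, symmetrize and cap the post-processing as in Lemma 1. Setting $x_i$ to zero changes the law of the noisy histogram by a factor of at most $e^{\epsilon x_i/2}$. After this change, $i$ is one of at least $N/2$ empty symbols, so $\mathbb Ey_i\le4n/N=4/(\epsilon\kappa)$. For $i$ in the support and $\kappa$ large, it follows that
$$\mathbb E[y_i\wedge\lambda]\le\lambda\Pr[X_i>(2-\gamma/2)T]+\kappa^{1-\gamma/4}\frac4{\epsilon\kappa}\le\gamma\lambda.$$
Finally, $|y_i-\lambda|\ge\lambda-y_i\wedge\lambda$.

(b) If $a\le2\epsilon/3$, take $p$ uniform with $\lambda\in[6T/5,5T/4]$. Repeat the argument of (a), now with the factor $e^{ax_i}\le\kappa^{8/9}$ for $x_i\le4T/3$. It gives $R(p;a,b)\ge1-\gamma$. On the other hand $R^*(p)\le\gamma$, because the algorithm of Theorem 3 applies one fixed function to each skewed noisy count.

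If $a>2\epsilon/3$, take $p$ uniform on half of the domain, so that $\lambda=2/(\epsilon\kappa)$. Then $R(p;a,b)=1-d_{\mathrm{TV}}(X+Z,Z)$, where $X\sim\mathrm{Bin}(n,\lambda/n)$. This distance lies between $\Pr[X\ge1]\,\pi\ge\lambda(1-\lambda)\pi$ and $\lambda\pi$, where
$$\pi=\pi(a,b)=\Pr[Z=0]=\Big(1+\frac1{e^a-1}+\frac1{e^b-1}\Big)^{-1}.$$
The function $1/(e^u-1)$ is decreasing and strictly convex, so $\pi(a,b)\le\pi(2\epsilon/3,\epsilon/3)<\pi(\epsilon/2,\epsilon/2)$. For large $\kappa$, symmetric noise is therefore better by $\Omega_\epsilon(\lambda)$. ∎

**Limitations and future work.** The constant $C$ in Theorem 1 is not explicit, and we make no claim about practical sample sizes. The guarantee is additive, so it does not determine leading constants when the optimal error tends to zero. Theorem 2 needs neither extra samples nor a neighborhood, but we have not removed both kinds of slack when $N\gg n$ or $\epsilon\to0$. Finally, our benchmark is invariant under relabeling, so it does not exploit an ordering of the domain as the piecewise polynomial learners of [2] do. A theory with exact constants for ordered structure remains open.

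## References

[1] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[2] I. Diakonikolas, M. Hardt, L. Schmidt. Differentially private learning of structured discrete distributions. NIPS 2015.

[3] J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT 2021.

[4] M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878.

[5] G. Valiant, P. Valiant. Instance optimal learning of discrete distributions. STOC 2016.

[6] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. Second Berkeley Symposium, 1951.

[7] A. Orlitsky, A. T. Suresh. Competitive distribution estimation: Why is Good–Turing good. NIPS 2015.

[8] V. Feldman, A. McMillan, S. Sivakumar, K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566.

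[9] A. McMillan, A. Smith, J. Ullman. Instance-optimal differentially private estimation. arXiv:2210.15819.

[10] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.

[11] J. Awan, A. Slavković. Differentially private uniformly most powerful tests for binomial data. NeurIPS 2018.

[12] H. Brenner, K. Nissim. Impossibility of differentially private universally optimal mechanisms. FOCS 2010.

[13] D. Durfee, R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. NeurIPS 2019.

[14] A. Korolova, K. Kenthapadi, N. Mishra, A. Ntoulas. Releasing search queries and clicks privately. WWW 2009.

[15] G. Cormode, C. Procopiuc, D. Srivastava, T. Tran. Differentially private summaries for sparse data. ICDT 2012.

[16] D. Desfontaines, J. Voss, B. Gipson, C. Mandayam. Differentially private partition selection. PoPETs 2022.

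[17] V. Balcer, S. Vadhan. Differential privacy on finite computers. ITCS 2018.

[18] A. T. Suresh. Differentially private anonymized histograms. NeurIPS 2019.

[19] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. NeurIPS 2018.

[20] A. D. Barbour, P. Hall. On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc., 1984.

## A Omitted Proofs from Section 3

In this appendix $B$ and $\gamma$ are fixed, and $o(\cdot)$ refers to $\kappa\to\infty$, uniformly in all other parameters. Note that $T\ge(\ln\kappa)/B\to\infty$ and that $1/\epsilon=o(T)$.

### A.1 Proof of Theorem 3(a)

Let $M$ be as in Lemma 1. Pair each symbol $i$ in the support with its own symbol $j$ outside the support. Since $|y_i-\lambda_i|\ge\lambda_i-y_i\wedge\lambda_i$,
$$\|y-\lambda\|_1\ge n-\sum_{i\in\mathrm{supp}(p)}D_i,\qquad D_i=y_i\wedge\lambda_i-y_j\wedge\lambda_i.$$

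Condition on the counts $x$. Swapping the counts of $i$ and $j$ changes $x_i$ records. After the swap, $y_i$ has the law that $y_j$ had before. Also, at least $N/2$ symbols are empty, so $\mathbb E[y_j\mid x]\le4n/N\le4/(\epsilon\kappa)$. The two bounds in (F1), together with $\delta/\epsilon\le1/\kappa$, give
$$\mathbb E[D_i\mid x]\le\min\Big\{\lambda_i,\ \ 2\epsilon x_i\lambda_i,\ \ \frac{e^{\epsilon x_i}}\kappa\Big(\frac4\epsilon+\lambda_i\Big)\Big\}.$$

If $\lambda_i\le\gamma/\epsilon$, the second bound gives $\mathbb ED_i\le2\gamma\lambda_i$. If $\gamma/\epsilon<\lambda_i\le(1-\gamma)T$, use the third bound when $X_i\le(1-\gamma/2)T$ and the first bound otherwise. By Chebyshev's inequality,
$$\mathbb ED_i\le\lambda_i\Big(\kappa^{-\gamma/2}\Big(\frac4\gamma+1\Big)+\frac4{\gamma^2T}\Big)\le2\gamma\lambda_i$$
for large $\kappa$. For all other symbols, $\mathbb ED_i\le\lambda_i$. Summing over $i$ and dividing by $n$ proves the claim. ∎

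### A.2 Proof of Theorem 3(b)

Let $a=(1-\gamma)\epsilon$, $b=\gamma\epsilon$ and $s=\lceil(1+3\gamma)T\rceil$. Then $e^{-as}\le\kappa^{-1-\gamma}$. The algorithm computes $V_i=X_i+Z_i$ and outputs $y_i=V_i\cdot\mathbf 1[V_i>s]$. The $Z_i$ are independent, and their law depends on which term defines $\kappa$.

- If $\kappa=N/(\epsilon n)$, then $Z_i\sim G_{a,b}$.
- Otherwise $\kappa=\epsilon/\delta$, and $Z_i$ is drawn from $G_{a,b}$ conditioned on $Z_i\le s$.

*Privacy.* In the first case, apply Lemma 2. In the second case, let $x$ have one more record than its neighbor $x'$ at symbol $i$. Under $x$, the likelihood ratio against $x'$ is at most $e^{a+b}$ unless $Z_i=s$. That event has probability at most
$$\frac{e^{-as}}{\sum_{z\le0}e^{bz}}\le be^{-as}\le\frac\epsilon\kappa=\delta.$$

*Running time.* Sorting the sample takes time $O(n\log N)$. In the second case, empty symbols are never reported. In the first case, at most $Ne^{-as}\le\epsilon n$ empty symbols are reported in expectation. They can be generated directly, by drawing the geometric gaps between them and then their values, as in [15].

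*Error when $\lambda_i\ge T/4$.* The conditioning event has probability at least $1/2$. So in both cases,
$$\mathbb E|V_i-\lambda_i|\le\sqrt{\lambda_i}+2(1/a+1/b)=o(\lambda_i).$$
Hence $\mathbb E|y_i-\lambda_i|\le o(\lambda_i)+\lambda_i\Pr[V_i\le s]$. If $\lambda_i>(1+5\gamma)T$, then $\lambda_i-s\ge\gamma\lambda_i/2$ for large $\kappa$. Markov's inequality then gives $\Pr[V_i\le s]=o(1)$.

*Error when $\lambda_i<T/4$.* Here we use $|y_i-\lambda_i|\le\lambda_i+y_i$. For unconditioned noise, let $F(c)=\mathbb E\big[(c+Z)\mathbf 1[c+Z>s]\big]$. The upper tail of $Z$ is memoryless, so $F(c)=e^{ac}F(0)$ for $c\le s$, and
$$F(0)\le e^{-as}(s+1+1/a)=O(T\kappa^{-1-\gamma}).$$
For $c\le T/2$ this gives $F(c)-F(0)\le\epsilon c\sqrt\kappa\,F(0)=o(c)$. For $c>T/2$ we have $F(c)\le c+1/a\le2c$. By Chebyshev's inequality,
$$\mathbb E\big[X_i\mathbf 1[X_i>T/2]\big]=\lambda_i\Pr[1+\mathrm{Bin}(n-1,p_i)>T/2]=o(\lambda_i).$$
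Therefore $\mathbb E[F(X_i)-F(0)]=o(\lambda_i)$.

In the first case, $\mathbb Ey_i=F(0)+o(\lambda_i)$, and $NF(0)=O(n\kappa^{-\gamma}\ln\kappa)=o(n)$. In the second case, the excluded event $\{Z>s\}$ contributes at least $F(0)$ to each $F(c)$. So $\mathbb Ey_i\le2\,\mathbb E[F(X_i)-F(0)]=o(\lambda_i)$.

Summing over all symbols gives $\mathbb E\|y-\lambda\|_1\le n\,\mu((1+5\gamma)T)+o(n)$, as required. ∎
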